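\documentclass[pra,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arcoth}{arcoth}

\begin{document}

\title{Gaussian relative entropy variance from a balanced beam splitter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Deciding between two quantum states is a basic problem of quantum
information theory, and the relative entropy variance controls the
second-order term of its error exponent. Wilde, Tomamichel, Lloyd, and
Berta expressed this variance, for Gaussian states of finitely many
bosonic modes, through mean vectors and covariance matrices. Here we give
a short proof of their formula that needs neither Wick's nor Isserlis'
theorem, and no Weyl ordering. We write the variance as half the mean
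square of a difference between two copies of the system. A balanced beam
splitter factors this difference into independent linear observables, so
that only first and second moments have to be evaluated. Nonzero means are
handled in the same step. The proof applies whenever the support of the
first state lies in that of the second, provided that any pure normal mode
is assigned a finite, arbitrary, inverse temperature in the formula.
\end{abstract}

\maketitle

\textit{Introduction}---Many questions in quantum sensing and
communication come down to a choice between two hypotheses. An observer
holds $M$ systems, all prepared in a state $\rho$ or all in a state
$\sigma$, and has to say which. In the asymmetric version of the problem,
the probability of wrongly rejecting $\rho$ may be at most
$\varepsilon\in(0,1)$, and one asks for the least probability
$p_{\mathrm{II}}$ of wrongly accepting it. For finite-dimensional systems
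with $\supp\rho\subseteq\supp\sigma$, the answer is \cite{Li14,TH13}
\begin{multline}
-\ln p_{\mathrm{II}}=MD(\rho\Vert\sigma)\\
+\sqrt{MV(\rho\Vert\sigma)}\,\Phi^{-1}(\varepsilon)+O(\ln M),
\end{multline}
where $\Phi$ is the standard normal distribution function; see
\cite{DPR16,KW17} for extensions. The coefficients are the relative
entropy and the relative entropy variance,
\begin{align}
D(\rho\Vert\sigma)&\equiv\Tr\{(\ln\rho-\ln\sigma)\rho\},\\
V(\rho\Vert\sigma)&\equiv
\bigl\Vert[\ln\rho-\ln\sigma-D(\rho\Vert\sigma)]\rho^{1/2}\bigr\Vert_2^2 .
\label{eq:def}
\end{align}
Each logarithm is taken on the support of its argument, and
$\Vert\cdot\Vert_2$ is the Hilbert--Schmidt norm. Thus $D$ and $V$ are the
mean and the variance of $\ln\rho-\ln\sigma$ in the state $\rho$.

Wilde, Tomamichel, Lloyd, and Berta \cite{WTLB17} found a closed formula
for $V(\rho\Vert\sigma)$ when both states are Gaussian, and they used it to
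study quantum illumination. For such states $\ln\rho-\ln\sigma$ is
quadratic in the quadratures, so its square has degree four in
noncommuting operators. Their proof converts the quartic terms to Weyl
order, tracks the resulting commutators, and applies Isserlis' theorem. A
second calculation treats the terms that come from nonzero means.

In this paper we prove the same formula without expanding that square. For
two copies of the system, the difference of the two quadratic forms is a
sum times a difference of quadratures. The sum and the difference are the
outputs of a balanced beam splitter, and for identical Gaussian inputs they
are independent. The variance is then a sum of products of second moments.

\textit{Related work}---Laurenza \textit{et al.}\
\cite[Appendix~A]{LTBBRP19} gave a more compact derivation of the formula
of \cite{WTLB17} by quoting an expression for the fourth moments of a
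Gaussian state. The variance of a centered quadratic form had appeared
earlier in work of Vladimirov and Petersen \cite[Lemma~1]{VP12}; see also
\cite[Lemma~S5]{BMMTL24} for nonzero means. The argument of \cite{VP12} is
the shortest earlier route that we know. It takes a few lines once the
quantum Wick theorem has supplied all ordered moments of degrees three and
four, and it reaches the same trace as our \eqref{eq:main-step}. The work
in that route lies in Wick's theorem, whose place is taken here by the
parallelogram law.

Both ingredients of our proof are known. Factoring a difference of two
Gaussian quadratic forms by a $45^\circ$ rotation is a decoupling device of
classical probability, and we take it from the proof of Lemma~3.2 of Levina
and Vershynin \cite{LV12}. The invariance of two identical centered
Gaussian states under a beam splitter is standard; it is used, for example,
in tests of Gaussianity \cite{BCWW26}. Our contribution is to observe that
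the classical device survives noncommutativity and gives the quantum
formula exactly. We have not seen it used for this purpose.

\textit{Gaussian state formalism}---We use the conventions of
\cite{WTLB17}, and the facts in this section are textbook material
\cite{Serafini17}. The quadratures
$\hat x=(\hat q_1,\ldots,\hat q_n,\hat p_1,\ldots,\hat p_n)^T$ of $n$ modes
obey
\begin{equation}
[\hat x_j,\hat x_k]=i\Omega_{jk},\qquad
\Omega=\begin{bmatrix}0&I_n\\-I_n&0\end{bmatrix}.
\label{eq:ccr}
\end{equation}
Write $\langle A\rangle_\rho\equiv\Tr\{A\rho\}$. A state is determined by
its characteristic function
$\chi_\rho(\xi)\equiv\langle e^{i\xi^T\hat x}\rangle_\rho$, where
$\xi\in\mathbb R^{2n}$. It is Gaussian if
\begin{equation}
\chi_\rho(\xi)=\exp\bigl(i\xi^T\mu^\rho-\tfrac12\xi^TV^\rho\xi\bigr).
\label{eq:chi}
\end{equation}
Here $\mu^\rho$ is the mean vector and $V^\rho$ is the symmetrized
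covariance matrix. By \eqref{eq:ccr}, the unsymmetrized covariances
$C_{jk}\equiv
\langle(\hat x_j-\mu^\rho_j)(\hat x_k-\mu^\rho_k)\rangle_\rho$
form the matrix
\begin{equation}
C=V^\rho+\tfrac i2\Omega .
\label{eq:C}
\end{equation}

Every Gaussian state has a Williamson normal form
\begin{equation}
\rho=U\Bigl[\bigotimes_{j=1}^n\theta(N_j)\Bigr]U^\dagger,\qquad
U^\dagger\hat xU=S\hat x+\mu^\rho .
\label{eq:normal}
\end{equation}
In it, $U$ is unitary, $S$ is real with $S\Omega S^T=\Omega$, and
$\theta(N)=\sum_{m\geq0}N^m(N+1)^{-m-1}|m\rangle\langle m|$ is the thermal
state of mean photon number $N\geq0$. The symplectic eigenvalues of
$V^\rho$ are $\nu_j=N_j+1/2$, and $\rho$ is faithful exactly when all $N_j$
are positive. For $N_j>0$, define the inverse temperature
\begin{equation}
\beta_j\equiv\ln(1+1/N_j)=2\arcoth(2\nu_j).
\end{equation}
For a pure normal mode, $N_j=0$, \emph{let $\beta_j$ be any real number},
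for instance zero. With $B\equiv\diag(\beta_1,\ldots,\beta_n)$, set
\begin{equation}
G_\rho\equiv S^{-T}(B\oplus B)S^{-1}=-\Omega S(B\oplus B)S^T\Omega .
\label{eq:G}
\end{equation}
This matrix is real and symmetric. For faithful $\rho$ it is the matrix
$G_\rho$ of \cite{WTLB17}.

\textit{Relative entropy for Gaussian states}---Let
$\hat n_j=(\hat q_j^2+\hat p_j^2-1)/2$. On the support of $\theta(N_j)$,
\begin{equation}
\ln\theta(N_j)=-\ln(N_j+1)-\beta_j\hat n_j .
\end{equation}
This holds for a pure mode too, because $\hat n_j$ annihilates the vacuum.
Summing over $j$ and conjugating by $U$ shows that, on $\supp\rho$, the
operator $\ln\rho$ agrees with
\begin{equation}
Q_\rho\equiv c_\rho-\tfrac12(\hat x-\mu^\rho)^TG_\rho(\hat x-\mu^\rho),
\label{eq:Q}
\end{equation}
where $c_\rho=\sum_j[\beta_j/2-\ln(N_j+1)]$.

Now let $\sigma$ be a Gaussian state with $\supp\rho\subseteq\supp\sigma$,
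and put
\begin{equation}
\Gamma\equiv G_\rho-G_\sigma,\quad
\gamma\equiv\mu^\rho-\mu^\sigma,\quad
r\equiv G_\sigma\gamma .
\label{eq:data}
\end{equation}
A common displacement of the two states changes neither these quantities
nor $D$ and $V$. We may therefore take $\mu^\rho=0$ and
$\mu^\sigma=-\gamma$. On $\supp\rho$, the operator $\ln\rho-\ln\sigma$ then
agrees with the polynomial
\begin{equation}
L(\hat x)\equiv Q_\rho-Q_\sigma=c+r^T\hat x-\tfrac12\hat x^T\Gamma\hat x,
\label{eq:L}
\end{equation}
where $c=c_\rho-c_\sigma+\gamma^TG_\sigma\gamma/2$. The mean of $L$ gives
the known expression $D(\rho\Vert\sigma)=c-\Tr\{\Gamma V^\rho\}/2$
\cite{Chen05,PLOB17}, and
\begin{equation}
V(\rho\Vert\sigma)=\langle L^2\rangle_\rho-\langle L\rangle_\rho^2 .
\label{eq:varL}
\end{equation}
Appendix~\ref{app:domains} records the routine reasons why unbounded
operators cause no difficulty here or below.

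\textit{Relative entropy variance for Gaussian states}---For faithful
states, the next statement is Theorem~1 of \cite{WTLB17}.

\begin{theorem}\label{th:main}
Let $\rho$ and $\sigma$ be $n$-mode Gaussian states with
$\supp\rho\subseteq\supp\sigma$. Define $G_\rho$ and $G_\sigma$ by
\eqref{eq:G}, with any real $\beta_j$ on pure normal modes, and define
$\Gamma$ and $\gamma$ by \eqref{eq:data}. Then
\begin{multline}
V(\rho\Vert\sigma)=\tfrac12\Tr\{(\Gamma V^\rho)^2\}
+\tfrac18\Tr\{(\Gamma\Omega)^2\}\\
+\gamma^TG_\sigma V^\rho G_\sigma\gamma .
\label{eq:main}
\end{multline}
\end{theorem}

\begin{proof}
As above, let $\mu^\rho=0$. Take two copies of the system, with quadratures
$\hat x$ and $\hat y$, and write $\langle\cdot\rangle$ for the expectation
in $\rho\otimes\rho$. The outputs of a balanced beam splitter are
\begin{equation}
\hat u=\frac{\hat x+\hat y}{\sqrt2},\qquad
\hat v=\frac{\hat x-\hat y}{\sqrt2},
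\end{equation}
and $[\hat u_j,\hat v_k]=0$ for all $j,k$. By \eqref{eq:chi} and the
parallelogram law, their joint characteristic function is
\begin{equation}
\chi_\rho\Bigl(\frac{\xi+\zeta}{\sqrt2}\Bigr)
\chi_\rho\Bigl(\frac{\xi-\zeta}{\sqrt2}\Bigr)
=\chi_\rho(\xi)\chi_\rho(\zeta).
\label{eq:parallelogram}
\end{equation}
Hence the outputs are again in the product state $\rho\otimes\rho$.

Since $\Gamma$ is symmetric and the two copies commute,
$\hat x^T\Gamma\hat x-\hat y^T\Gamma\hat y=2\hat u^T\Gamma\hat v$.
Therefore
\begin{equation}
L(\hat x)-L(\hat y)=\hat w^T\hat v,\qquad
\hat w\equiv\sqrt2\,r-\Gamma\hat u .
\end{equation}
The vector $\hat w$ belongs to one output and $\hat v$ to the other. Using
first the independence of the inputs and then that of the outputs, we
obtain
\begin{align}
2V(\rho\Vert\sigma)
&=\bigl\langle[L(\hat x)-L(\hat y)]^2\bigr\rangle\nonumber\\
&=\sum_{j,k}\langle\hat w_j\hat w_k\rangle\,
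  \langle\hat v_j\hat v_k\rangle\nonumber\\
&=\sum_{j,k}(2rr^T+\Gamma C\Gamma)_{jk}\,C_{jk}\nonumber\\
&=2r^TCr+\Tr\{\Gamma C\Gamma C^T\}.
\label{eq:main-step}
\end{align}
Insert $C=V^\rho+\frac i2\Omega$ and $C^T=V^\rho-\frac i2\Omega$. We have
$r^T\Omega r=0$, and the two mixed terms in the trace cancel by cyclicity.
What remains is
$2r^TV^\rho r+\Tr\{(\Gamma V^\rho)^2\}+\frac14\Tr\{(\Gamma\Omega)^2\}$,
which is twice the right-hand side of \eqref{eq:main}.
\end{proof}

The support condition excludes only pairs with
$D(\rho\Vert\sigma)=+\infty$, for which the variance is not defined. When
$\sigma$ is faithful and $\rho$ is not, Ref.~\cite{WTLB17} reads the
formula as a limit $\nu_j\to1/2$. Appendix~\ref{app:limit} checks that this
limit equals the value in Theorem~\ref{th:main}.

\textit{Application to quantum illumination}---As an illustration, consider
the two transmitters compared in \cite{Tan08,WTLB17}, with signal photon
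number $N_S>0$, background photon number $N_B>0$, and reflectivity
$\eta\in(0,1)$. For the coherent-state transmitter, $\rho=\theta(N_B)$ and
$\sigma$ is the same state displaced by $(\sqrt{2\eta N_S},0)$. Then
$\Gamma=0$, and we recover the value found in \cite{WTLB17},
\begin{equation}
V(\rho\Vert\sigma)=\eta N_S(2N_B+1)\ln^2(1+1/N_B).
\end{equation}
For the entangled transmitter, $\rho=\theta(N_B)\otimes\theta(N_S)$ and
$\sigma$ is a faithful two-mode squeezed thermal state. Now $\gamma=0$, and
$\Gamma$ has the form
$\left[\begin{smallmatrix}g_B&h\\h&g_S\end{smallmatrix}\right]\oplus
\left[\begin{smallmatrix}g_B&-h\\-h&g_S\end{smallmatrix}\right]$.
In terms of these entries, \eqref{eq:main} becomes
\begin{multline}
V(\rho\Vert\sigma)=g_B^2N_B(N_B+1)+g_S^2N_S(N_S+1)\\
+h^2\bigl[N_BN_S+(N_B+1)(N_S+1)\bigr].
\end{multline}

\textit{Discussion}---Once the logarithm of a Gaussian state is known to be
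quadratic, the formula for the relative entropy variance needs only one
further property of such states, the identity \eqref{eq:parallelogram}. The
proof also explains the term $\Tr\{(\Gamma\Omega)^2\}/8$, which is absent
for classical Gaussian distributions. Each output of the beam splitter
contributes one covariance matrix $C$, and this term comes from the product
of their imaginary parts.

\appendix
\onecolumngrid

\section{Expectations of the unbounded operators are well defined}
\label{app:domains}

The Schwartz space $\mathcal S\subset L^2(\mathbb R^n)$ contains the number
states $|m\rangle$, $m\in\mathbb N_0^n$. It is preserved by the quadratures
and by the Gaussian unitaries $U$ of \eqref{eq:normal}
\cite[Chapter~4]{Folland89}. All identities between polynomials in the
quadratures are meant on $\mathcal S$, and each polynomial $P$ is
identified with its closure.

By \eqref{eq:normal}, $\rho=\sum_mp_m|\psi_m\rangle\langle\psi_m|$, where
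$\psi_m=U|m\rangle\in\mathcal S$ and $p_m$ decays exponentially in $|m|$.
The norm $\Vert P\psi_m\Vert=\Vert P(S\hat x+\mu^\rho)|m\rangle\Vert$ grows
at most polynomially in $|m|$, as one sees by writing $\hat x$ in ladder
operators. Hence
\begin{equation}
\sum_mp_m^{1/2}\Vert P\psi_m\Vert<\infty .
\label{eq:summable}
\end{equation}
Since $P$ is closed, $P\rho^{1/2}$ and $P\rho$ are everywhere defined and
trace class, and
$\langle P\rangle_\rho=\sum_mp_m\langle\psi_m|P\psi_m\rangle$. The same
applies to the Gaussian state $\tau=\rho\otimes\rho$. In its product
eigenbasis, the expectation of $P_1(\hat x)P_2(\hat y)$ factors as
$\langle P_1\rangle_\rho\langle P_2\rangle_\rho$.

The beam splitter is the unitary
$(W\psi)(q,q')=\psi\bigl((q+q')/\sqrt2,(q-q')/\sqrt2\bigr)$. It preserves
the Schwartz space and satisfies $W^\dagger\hat xW=\hat u$ and
$W^\dagger\hat yW=\hat v$. Equation~\eqref{eq:parallelogram} says that
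$W\tau=\tau W$. For a polynomial $P=P(\hat x,\hat y)$ it follows that
\begin{equation}
\langle P(\hat u,\hat v)\rangle=\Tr\{W^\dagger PW\tau\}
=\Tr\{W^\dagger(P\tau)W\}=\langle P(\hat x,\hat y)\rangle ,
\end{equation}
which is the form of independence used in \eqref{eq:main-step}.

Finally, $Q_\sigma$ is unitarily equivalent to a real constant plus a real
linear combination of number operators. It is thus self-adjoint, its domain
contains $\mathcal S$, and its restriction to $\supp\sigma$ is $\ln\sigma$.
The same holds for $\rho$. Each $\psi_m$ with $p_m>0$ lies in $\mathcal S$
and in both supports. Together with \eqref{eq:summable}, this gives
$(\ln\rho-\ln\sigma)\rho^{1/2}=L\rho^{1/2}$. Substituting in \eqref{eq:def}
and using the symmetry of $L$ on $\mathcal S$ yields \eqref{eq:varL}.

\section{The convention for pure modes agrees with the limiting formula}
\label{app:limit}

This appendix is not needed for the proof of Theorem~\ref{th:main}. It only
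compares our treatment of pure modes with that of \cite{WTLB17}.

Fix a faithful $\sigma$, and fix $U$, $S$, and $\mu^\rho$ in
\eqref{eq:normal}. Regard $N\in[0,\infty)^n$ and $\beta\in\mathbb R^n$ as
independent variables. The right-hand side of \eqref{eq:main} is then a
polynomial $F(N,\beta)$. The computation \eqref{eq:main-step} holds for
every real symmetric $\Gamma$ and every real $r$. So $F(N,\beta)$ is the
variance, in the state \eqref{eq:normal}, of
\begin{equation}
Q_\sigma+\sum_j\beta_jU\hat n_jU^\dagger .
\end{equation}
If $N_j=0$, then $U\hat n_jU^\dagger$ annihilates the support of that
state, and $F$ does not depend on $\beta_j$. Consequently every monomial of
$F$ that contains $\beta_j$ also contains $N_j$.

Now set $\beta_j=\ln(1+1/N_j)$, and let $N_j\to0$ for all $j$ in some set
$J$, with the other $N_j>0$ fixed. Since $t\ln^k(1+1/t)\to0$ as
$t\downarrow0$ for every $k\geq0$, all monomials that involve an index in
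$J$ tend to zero. The limit is therefore the value of $F$ at
$N_j=\beta_j=0$ for $j\in J$. By Theorem~\ref{th:main}, this is the
relative entropy variance of the limiting state with respect to $\sigma$.

\end{document}
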